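\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Clipped Stochastic First-Order Methods under Infinite-Mean Noise:\\
A Short Proof of the Bias-Variance Trade-off and Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient clipping allows stochastic first-order methods to work with noise that has no mean. He (2025) quantified this through a bias-variance trade-off for every tail index $\alpha\in(0,2]$, and deduced oracle complexity bounds for strongly convex, convex and nonconvex composite problems. We give a short, self-contained proof of all five theorems of that paper, for the same algorithms and parameters and with constants that are no larger. The trade-off follows from three pointwise properties of the clipping map. One of them says that clipping is an average of truncations, and it shows that the tail-symmetry hypotheses of the original theorems can be deleted. The two convex bounds come from one telescoping sum. The nonconvex bound comes from a cancellation between the proximal step and the momentum step.
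\end{abstract}

\section{Introduction}

The guarantees available for a stochastic first-order method (SFOM) depend on the tails of its gradient noise. We study this dependence for the composite problem
\begin{equation}\label{pb}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
with $f:\R^n\to\R$ continuously differentiable and $h:\R^n\to(-\infty,\infty]$ proper, closed and convex. The gradient of $f$ is observed only through an estimator $G(x;\xi)$.

For unbiased estimators of bounded variance, stochastic proximal gradient methods (SPGMs) reach an expected objective gap $\epsilon$ with $\cO(\epsilon^{-2})$ samples when $f$ is convex \cite{lan,njls}, and with $\cO(\epsilon^{-1})$ samples when it is strongly convex \cite{gl}. With momentum, they reach $\epsilon$-stationarity for nonconvex $f$ with $\cO(\epsilon^{-4})$ samples \cite{gao}. When the noise has only a bounded moment of order $\alpha\in(1,2]$, clipping gives rates whose exponents diverge as $\alpha\downarrow1$ \cite{sadiev,zhang}.

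He \cite{he} extended the analysis of clipped SPGMs to all $\alpha\in(0,2]$. The main result, shown in Table~\ref{tab}, consists of two theorems on the bias and variance of clipping and three complexity theorems built on them. Its proof uses nine lemmas. It splits integrals of the noise density into pieces, one of which is controlled by a separate hypothesis on the symmetry of the tails. This suggests a question:
\begin{center}
\textit{How much of this argument, and which of its hypotheses, does the result need?}
\end{center}
We show that three short lemmas suffice and that tail symmetry need not be assumed. For $j=1,\dots,5$, Theorem~$j$ below implies Theorem~$j$ of \cite{he}, including its explicit parameters and constants. The proofs invoke no result from \cite{he} or from the other cited papers.

\begin{table}[ht]
\centering
\caption{The complexity bounds of \cite{he}, all proved below}\label{tab}
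\smallskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline
& criterion & $\alpha\in(1,2]$ & $\alpha\in(0,2]$, Assumption~\ref{asp:decay}\\
\hline
strongly convex & $\E[F(x)-F^*]\le\epsilon$ & $\widetilde\cO(\epsilon^{-\alpha/(2(\alpha-1))})$ & $\widetilde\cO(\epsilon^{-(\alpha+2)/(2\alpha)})$\\
convex & $\E[F(x)-F^*]\le\epsilon$ & $\cO(\epsilon^{-\alpha/(\alpha-1)})$ & $\cO(\epsilon^{-(\alpha+2)/\alpha})$\\
nonconvex & $\E[\dist^2(0,\partial F(x))]\le\epsilon^2$ & $\cO(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ & $\cO(\epsilon^{-(3\alpha+2)/\alpha})$\\
\hline
\end{tabular}
\end{table}

The simplification has two main sources.
\begin{itemize}
\item \emph{Clipping is an average of truncations.} Hence the mean of the clipped noise is bounded by its truncated means, which are small by assumption. Adding the true gradient changes the clipping error only on a tail event. These two facts replace the splitting of integrals in \cite[Lemma 2]{he}, and no symmetry term appears.
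\item \emph{The two halves of a momentum iteration cancel.} The proofs in \cite{gao,he} balance three coupled estimates: a descent inequality, a recursion for the momentum error, and a bound on stationarity by the step length. We instead evaluate the potential between the proximal step and the momentum step. The first step yields the stationarity measure plus one error term, and the second step removes that term.
\end{itemize}

Several ingredients are known. The second-moment estimate is the usual one for clipping \cite{sadiev,zhang}, and its pointwise form appears, for example, in \cite[Lemma 12]{peng}. For $\alpha>1$, a bias term equal to the gradient bound times a tail bound also appears in \cite[Lemma 1]{liu}. Symmetry of the noise is exploited in \cite{chen,jakovetic,puchkin}. Our averaging identity is a pointwise version of the classical integration by parts linking tails to truncated moments \cite[Section VIII.9]{feller}. The convex argument is the standard one \cite{hazan,lan,njls}, also followed in \cite{he}, and we only merge its two cases. The form of our potential is due to Gao, Rodomanov and Stich \cite{gao}. The polarization identity in the proximal step was used by Xu, Jin and Yang \cite[proof of Theorem 2]{xu} for mini-batch methods, together with a separate bound on the step lengths. We know of no proof other than that of \cite{he} for the full range $\alpha\in(0,2]$.

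Section~\ref{sec:not} fixes the setting. Section~\ref{sec:bv} states the trade-off and Section~\ref{sec:cx} states the complexity bounds, each with a comparison to \cite{he}. Section~\ref{sec:pf} contains the proofs.

\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\partial F=\nabla f+\partial h$, and $\prox_{\eta h}(y)$ for the minimizer of $h(\cdot)+\|\cdot-y\|^2/(2\eta)$. The notation $\widetilde\cO$ hides logarithmic factors. For $\tau>0$, the clipping map is
\[
c_\tau(z)=\frac{\tau z}{\max\{\tau,|z|\}}\qquad(z\in\R),
\]
and $G_\tau(x;\xi)$ is obtained by applying $c_\tau$ to each coordinate of $G(x;\xi)$. The $i$th noise coordinate $N_i(x;\xi)=G_i(x;\xi)-\nabla_if(x)$ has density $p_{i,x}$. We measure its truncated means by
\[
\beta(\tau)=\sup\Big\{\big|\E\big[N_i(x;\xi)\,\ind\{|N_i(x;\xi)|\le t\}\big]\big|:\ t\ge\tau,\ x\in\dom h,\ 1\le i\le n\Big\}.
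\]
The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, and $\E_{\xi_k}$ is the expectation over $\xi_k$ given the earlier samples.

\begin{assumption}\label{asp:basic}
\begin{enumerate}
\item[(a)] The set $\dom h$ is bounded, and $\prox_{\eta h}$ is available exactly.
\item[(b)] On $\dom h$, the map $\nabla f$ is $L_f$-Lipschitz, where $L_f>0$.
\item[(c)] For some $\alpha\in(0,2]$ and $\Lambda_1,\Lambda_2,u_1>0$, and for all $x\in\dom h$ and $1\le i\le n$,
\begin{subequations}
\begin{gather}
\E[|N_i(x;\xi)|^\alpha]\le\Lambda_1,\label{moment}\\
p_{i,x}(u)\le\Lambda_2|u|^{-(\alpha+1)}\quad\text{for }|u|\ge u_1,\label{tail}\\
\beta(\tau)\to0\quad\text{as }\tau\to\infty.\label{unbiased}
\end{gather}
\end{subequations}
\end{enumerate}
\end{assumption}

By (a), $F$ attains its minimum $F^*$ at some $x^*$, and the quantities
\[
D_h=\sup_{x,y\in\dom h}\|x-y\|,\qquad U_f=\sup_{x\in\dom h}\|\nabla f(x)\|_\infty,\qquad \tau_{(1)}=u_1+U_f
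\]
are finite. We leave aside the trivial case $D_h=0$. By (b),
\begin{equation}\label{smooth}
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\frac{L_f}{2}\|y-x\|^2\qquad\forall x,y\in\dom h.
\end{equation}
The last column of Table~\ref{tab} requires a rate in \eqref{unbiased}.

\begin{assumption}\label{asp:decay}
For some $\Gamma_1>0$ and $\tau_{(2)}\ge\tau_{(1)}$, one has $\beta(\tau)\le\Gamma_1\tau^{-\alpha}$ whenever $\tau\ge\tau_{(2)}$.
\end{assumption}

\begin{remark}\label{rem:sym}
These are Assumptions 1 and 2 of \cite{he}, each with one condition deleted. (The supremum over $t\ge\tau$ in $\beta$ changes neither the limit nor the rate condition.) The deleted conditions require the symmetry measure
\[
S(\tau)=\sup_{x\in\dom h,\ 1\le i\le n}\tau\,\big|\Prob(N_i(x;\xi)>\tau)-\Prob(N_i(x;\xi)<-\tau)\big|
\]
to tend to zero and to be at most $\Gamma_2\tau^{-\alpha}$, respectively.
\end{remark}

\section{Bias-Variance Trade-off for Clipping}\label{sec:bv}

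This section bounds the bias and the mean squared error of $G_\tau$. The proofs are in Section~\ref{pf:bv}. We begin with a deterministic lemma, in which $a$ stands for a gradient coordinate and $z$ for the noise.

\begin{lemma}\label{lem:clip}
If $|a|\le U<\tau$ and $z\in\R$, then
\begin{align}
|c_\tau(a+z)-a|&\le\min\{|z|,\tau+U\},\label{size}\\
|c_\tau(a+z)-a-c_\tau(z)|&\le U\,\ind\{|z|>\tau-U\},\label{shift}\\
c_\tau(z)&=\int_\tau^\infty z\,\ind\{|z|\le t\}\,\frac{\tau}{t^2}\,\mathrm{d}t.\label{average}
\end{align}
\end{lemma}

Since $\tau/t^2$ is a probability density on $[\tau,\infty)$, identity \eqref{average} writes clipping as an average of truncations. As in \cite{he}, define the bias and the set of admissible thresholds by
\[
\Delta(\tau)=\sup_{x\in\dom h}\|\E[G_\tau(x;\xi)]-\nabla f(x)\|,\qquad
\cT(\varepsilon)=\{\tau\ge\tau_{(1)}:\Delta(\tau)\le\varepsilon\}.
\]
For $\varepsilon>0$, put
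\begin{equation}\label{taubar}
\bar\tau(\varepsilon)=\max\Big\{\tau_{(1)},\ U_f+\Big(\frac1\alpha\cdot\frac{4\sqrt n\Lambda_2U_f}{\varepsilon}\Big)^{1/\alpha}\Big\}.
\end{equation}

\begin{theorem}\label{thm:1}
Let Assumption~\ref{asp:basic}(c) hold, with $U_f<\infty$, and let $\varepsilon>0$.
\begin{enumerate}
\item[\rm(i)] The set $\cT(\varepsilon)$ is nonempty. For all $\tau\ge\tau_{(1)}$ and $x\in\dom h$,
\begin{align}
\Delta(\tau)&\le\sqrt n\Big[\beta(\tau)+\frac{2\Lambda_2U_f}{\alpha(\tau-U_f)^\alpha}\Big],\label{bias}\\
\E[\|G_\tau(x;\xi)-\nabla f(x)\|^2]&\le n\Lambda_1(\tau+U_f)^{2-\alpha}.\label{var}
\end{align}
\item[\rm(ii)] If $\alpha\in(1,2]$, then $\cT(\varepsilon)$ contains every
\[
\tau\ge\tau_1(\varepsilon):=\max\Big\{\bar\tau(\varepsilon),\ \Big(\frac{4\sqrt n\Lambda_2}{(\alpha-1)\varepsilon}\Big)^{1/(\alpha-1)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
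In the setting of Theorem~\ref{thm:1}, let Assumption~\ref{asp:decay} hold as well. Then, for any $\alpha\in(0,2]$, the set $\cT(\varepsilon)$ contains every
\[
\tau\ge\tau_2(\varepsilon):=\max\Big\{\bar\tau(\varepsilon),\ \tau_{(2)},\ \Big(\frac{2\sqrt n\Gamma_1}{\varepsilon}\Big)^{1/\alpha}\Big\}.
\]
\end{theorem}

\begin{remark}\label{rem:bv}
(i) These statements imply Theorems 1 and 2 of \cite{he}. The variance bound there is the right side of \eqref{var} plus the positive term $2n\Lambda_2(\tau^2+U_f^2)/(\alpha(\tau-U_f)^\alpha)$. Both thresholds there are at least ours. The first has $6$ in place of $4$ in $\tau_1$, and $\tau_{(1)}/u_1\ge1$ in place of the factor $1/\alpha<1$ in \eqref{taubar}. The second has $\Gamma_1+\Gamma_2$ in place of $\Gamma_1$, and $U_f/u_1+1/\alpha$ in place of the factor $1/\alpha$.

(ii) The conditions deleted in Remark~\ref{rem:sym} follow from those that remain. For $\zeta=N_i(x;\xi)$,
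\[
\tau\big(\Prob(\zeta>\tau)-\Prob(\zeta<-\tau)\big)=\E[c_\tau(\zeta)]-\E[\zeta\,\ind\{|\zeta|\le\tau\}],
\]
so \eqref{clipmean} below gives $S(\tau)\le2\beta(\tau)$.

(iii) For $\alpha<2$, condition \eqref{moment} can also be deleted without changing Table~\ref{tab}. It is used only for \eqref{var}. By \eqref{size} and \eqref{tail}, each coordinate has mean squared error at most
\[
\int_0^{\tau+U_f}2t\,\Prob(|\zeta|>t)\,\mathrm{d}t\le u_1^2+\frac{4\Lambda_2}{\alpha(2-\alpha)}(\tau+U_f)^{2-\alpha}.
\]
This covers Cauchy noise at $\alpha=1$, where \eqref{moment} fails. For $\alpha>1$, see \cite[Lemma 4.1]{nekrasova} for the same replacement of a moment by a tail bound.
\end{remark}

\section{Complexity of Clipped Stochastic Proximal Gradient Methods}\label{sec:cx}

We now state the guarantees for the two algorithms of \cite{he}. Throughout, $\epsilon\in(0,1)$, $K$ is a positive integer, and $\sigma^2(\cdot)$ is any positive function with
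\[
\E[\|G_\tau(x;\xi)-\nabla f(x)\|^2]\le\sigma^2(\tau)\qquad\forall x\in\dom h,\ \tau\ge\tau_{(1)}.
\]
One may take the right side of \eqref{var}, or the larger function of \cite{he} described in Remark~\ref{rem:bv}(i). The thresholds required below exist by Theorem~\ref{thm:1}(i).

\subsection{A Clipped SPGM for Convex Problems}\label{sec:cvx}

The results of this subsection are proved in Section~\ref{pf:cvx}.

\begin{assumption}\label{asp:cvx}
For some $\mu_f\ge0$ and all $x,y\in\dom h$,
\[
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac{\mu_f}{2}\|y-x\|^2.
\]
\end{assumption}

\begin{algorithm}[ht]
\caption{Clipped SPGM \cite{he}}\label{alg:1}
\begin{algorithmic}
\State \textbf{Input:} $x^0\in\dom h$, step sizes $\eta_k>0$, threshold $\tau$.
\For{$k=0,\dots,K-1$}
\State $x^{k+1}=\prox_{\eta_kh}(x^k-\eta_kG_\tau(x^k;\xi_k))$.
\EndFor
\State \textbf{Output:} $z^K=(x^1+\dots+x^K)/K$.
\end{algorithmic}
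\end{algorithm}

Write $V(\tau)=L_f^2D_h^2/4+\sigma^2(\tau)$. One estimate covers both constant and decreasing step sizes.

\begin{lemma}\label{lem:cvx}
Under Assumptions~\ref{asp:basic} and~\ref{asp:cvx}, let $\lambda\ge0$ and $\mu\in[0,\mu_f]$ be not both zero. Run Algorithm~\ref{alg:1} with $\tau\ge\tau_{(1)}$ and $1/\eta_k=\lambda+\mu(k+1)/2$. Then
\begin{equation}\label{gap}
\E[F(z^K)-F^*]\le\frac{\lambda D_h^2}{2K}+\frac{V(\tau)}{K}\sum_{k=0}^{K-1}\eta_k+B,
\qquad B:=\max_{0\le t\le D_h}\Big\{\Delta(\tau)t-\frac\mu4t^2\Big\}.
\end{equation}
\end{lemma}

\begin{theorem}[\textbf{convex}]\label{thm:3}
Under Assumptions~\ref{asp:basic} and~\ref{asp:cvx}, Algorithm~\ref{alg:1} achieves $\E[F(z^K)-F^*]\le\epsilon$ if
\[
\tau\in\cT\Big(\frac{\epsilon}{2D_h}\Big),\qquad
\eta_k\equiv\frac{D_h}{\sqrt{2KV(\tau)}},\qquad
K\ge\frac{8D_h^2V(\tau)}{\epsilon^2}.
\]
\end{theorem}

\begin{theorem}[\textbf{strongly convex}]\label{thm:4}
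Under Assumptions~\ref{asp:basic} and~\ref{asp:cvx} with $\mu_f>0$, Algorithm~\ref{alg:1} achieves $\E[F(z^K)-F^*]\le\epsilon$ if
\[
\tau\in\cT\Big(\sqrt{\frac{\mu_f\epsilon}{2}}\Big),\qquad
\eta_k=\frac{2}{\mu_f(k+1)},\qquad
K\ge A\ln A,\quad\text{where }A=\frac{16V(\tau)}{\mu_f\epsilon}.
\]
\end{theorem}

\begin{remark}
The parameters and iteration counts are those of Theorems 3 and 4 of \cite{he}, except that the condition $K\ge3$ in the latter is not needed.
\end{remark}

\subsection{A Clipped SPGM with Momentum for Nonconvex Problems}\label{sec:ncvx}

Here $f$ need not be convex. The proofs are in Section~\ref{pf:ncvx}.

\begin{algorithm}[ht]
\caption{Clipped SPGM with momentum \cite{he}}\label{alg:2}
\begin{algorithmic}
\State \textbf{Input:} $x^0\in\dom h$, step size $\eta>0$, weight $\theta\in(0,1]$, threshold $\tau$.
\State $m^0=G_{\tau_{(1)}}(x^0;\xi_0)$.
\For{$k=0,\dots,K-1$}
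\State $x^{k+1}=\prox_{\eta h}(x^k-\eta m^k)$.
\State $m^{k+1}=(1-\theta)m^k+\theta G_\tau(x^{k+1};\xi_{k+1})$.
\EndFor
\State \textbf{Output:} $x^{\iota_K}$, with $\iota_K$ uniform on $\{1,\dots,K\}$ and independent of the samples.
\end{algorithmic}
\end{algorithm}

We use the potential
\[
\cP(x,m)=F(x)+\frac{1}{4L_f}\|m-\nabla f(x)\|^2.
\]

\begin{lemma}\label{lem:pot}
Under Assumption~\ref{asp:basic}, run Algorithm~\ref{alg:2} with $\tau\ge\tau_{(1)}$ and $\theta=4L_f\eta\in(0,1]$. Then, at every iteration,
\[
\E_{\xi_{k+1}}[\cP(x^{k+1},m^{k+1})]\le\cP(x^k,m^k)-\frac\eta2\dist^2(0,\partial F(x^{k+1}))+\eta\Delta^2(\tau)+\eta\theta\sigma^2(\tau).
\]
\end{lemma}

\begin{theorem}[\textbf{nonconvex}]\label{thm:5}
Under Assumption~\ref{asp:basic}, put $\Phi=F(x^0)-F^*+\sigma^2(\tau_{(1)})/L_f$ and run Algorithm~\ref{alg:2} with
\[
\tau\in\cT\Big(\frac\epsilon4\Big),\qquad
\eta=\frac14\min\Big\{\frac1{L_f},\Big(\frac{\Phi}{KL_f\sigma^2(\tau)}\Big)^{1/2}\Big\},\qquad
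\theta=4L_f\eta.
\]
Then $\E[\dist^2(0,\partial F(x^{\iota_K}))]\le\epsilon^2$, provided that
\begin{equation}\label{Kncvx}
K\ge\max\Big\{\frac{12L_f\Phi}{\epsilon^2},\ \frac{144L_f\Phi\,\sigma^2(\tau)}{\epsilon^4}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
(i) Theorem 5 of \cite{he} uses the same $\eta$ and $\theta$. It requires $\tau\in\cT(\epsilon/32)\subseteq\cT(\epsilon/4)$, and has $512/3$ and $256^2$ in place of $12$ and $144$. It therefore follows from Theorem~\ref{thm:5}.

(ii) To obtain Table~\ref{tab}, meet a bias tolerance $\varepsilon$ with $\tau=\tau_1(\varepsilon)$ or $\tau=\tau_2(\varepsilon)$. By \eqref{var}, one can take $\sigma^2(\tau)=\cO(\varepsilon^{-\kappa})$, where $\kappa=(2-\alpha)/(\alpha-1)$ or $\kappa=(2-\alpha)/\alpha$, respectively. Theorems~\ref{thm:4}, \ref{thm:3} and~\ref{thm:5} then need $\widetilde\cO(\epsilon^{-1-\kappa/2})$, $\cO(\epsilon^{-2-\kappa})$ and $\cO(\epsilon^{-4-\kappa})$ samples. These are the three rows of the table.
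\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

The only property of the proximal map that we use is its optimality condition:
\begin{equation}\label{opt}
x^+=\prox_{\eta h}(x-\eta g)\quad\Longrightarrow\quad\frac{x-x^+}{\eta}-g\in\partial h(x^+).
\end{equation}
All expectations along the algorithms are finite. Indeed, the iterates and search directions are bounded, and the subgradient in \eqref{opt}, tested at $x^0$, bounds each $h(x^{k+1})$ from above.

\subsection{Proof of the Main Results in Section~\ref{sec:bv}}\label{pf:bv}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clip}}]
The map $c_\tau$ is $1$-Lipschitz, fixes $a$, and takes values in $[-\tau,\tau]$. This gives \eqref{size}. It is also nondecreasing, so $c_\tau(a+z)-c_\tau(z)$ lies between $0$ and $a$. This difference equals $a$ when $|z|\le\tau-U$, since neither argument is then clipped. This gives \eqref{shift}. The integral in \eqref{average} equals $z\tau/\max\{\tau,|z|\}=c_\tau(z)$.
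\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}]
Fix $\tau\ge\tau_{(1)}$, $x\in\dom h$ and $i$. We apply Lemma~\ref{lem:clip} with $a=\nabla_if(x)$, $U=U_f$ and $z=\zeta:=N_i(x;\xi)$. By \eqref{size},
\[
(c_\tau(a+\zeta)-a)^2\le|\zeta|^\alpha(\tau+U_f)^{2-\alpha}.
\]
Taking expectations and summing over $i$ proves \eqref{var}.

The absolute value of the integrand in \eqref{average} integrates to $|c_\tau(z)|\le\tau$. Hence Fubini's theorem applies, even if $\zeta$ has no mean, and
\begin{equation}\label{clipmean}
|\E[c_\tau(\zeta)]|=\Big|\int_\tau^\infty\E[\zeta\,\ind\{|\zeta|\le t\}]\,\frac{\tau}{t^2}\,\mathrm{d}t\Big|\le\beta(\tau).
\end{equation}
By \eqref{shift}, and then \eqref{tail} with $\tau-U_f\ge u_1$,
\[
|\E[c_\tau(a+\zeta)]-a|\le\beta(\tau)+U_f\,\Prob(|\zeta|>\tau-U_f)\le\beta(\tau)+\frac{2\Lambda_2U_f}{\alpha(\tau-U_f)^\alpha}.
\]
This holds in each coordinate, so \eqref{bias} follows.

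For $\tau\ge\bar\tau(\varepsilon)$, inequality \eqref{bias} gives $\Delta(\tau)\le\sqrt n\beta(\tau)+\varepsilon/2$. It remains to ensure that $\sqrt n\beta(\tau)\le\varepsilon/2$. This holds for all large $\tau$ by \eqref{unbiased}, and for $\tau\ge\tau_2(\varepsilon)$ under Assumption~\ref{asp:decay}. If $\alpha>1$, then $\zeta$ is integrable by \eqref{tail}, and $\E[\zeta]=0$ by \eqref{unbiased} and dominated convergence. So, for $t\ge\tau$,
\[
|\E[\zeta\,\ind\{|\zeta|\le t\}]|=|\E[\zeta\,\ind\{|\zeta|>t\}]|\le2\Lambda_2\int_\tau^\infty u^{-\alpha}\,\mathrm{d}u=\frac{2\Lambda_2}{(\alpha-1)\tau^{\alpha-1}}.
\]
Thus $\sqrt n\beta(\tau)\le\varepsilon/2$ for $\tau\ge\tau_1(\varepsilon)$.
\end{proof}

\subsection{Proof of the Main Results in Section~\ref{sec:cvx}}\label{pf:cvx}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cvx}}]
Put $R_k=\|x^k-x^*\|$ and $w_k=\lambda/2+\mu k/4$, so that $1/(2\eta_k)=w_{k+1}=w_k+\mu/4$. Fix $k$, and let $d=x^{k+1}-x^k$ and $e=G_\tau(x^k;\xi_k)-\nabla f(x^k)$. From \eqref{smooth} with Assumption~\ref{asp:cvx}, and from \eqref{opt}, respectively,
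\begin{align*}
f(x^{k+1})-f(x^*)&\le\nabla f(x^k)^T(x^{k+1}-x^*)+\frac{L_f}{2}\|d\|^2-\frac\mu2R_k^2,\\
h(x^{k+1})-h(x^*)&\le-\big(\nabla f(x^k)+e+d/\eta_k\big)^T(x^{k+1}-x^*).
\end{align*}
Add these and use $-2d^T(x^{k+1}-x^*)=R_k^2-R_{k+1}^2-\|d\|^2$ to get
\begin{align*}
F(x^{k+1})-F^*\le w_kR_k^2-w_{k+1}R_{k+1}^2
&+\Big[-e^T(x^k-x^*)-\frac\mu4R_k^2\Big]\\
&+\Big[-e^Td+\frac{L_f}{2}\|d\|^2-\frac{\|d\|^2}{2\eta_k}\Big].
\end{align*}
Since $\|\E_{\xi_k}[e]\|\le\Delta(\tau)$ and $R_k\le D_h$, the first bracket has conditional mean at most $B$. Since $\|d\|\le D_h$, the second bracket is at most
\[
\Big(\|e\|+\frac{L_fD_h}{2}\Big)\|d\|-\frac{\|d\|^2}{2\eta_k}
\le\frac{\eta_k}{2}\Big(\|e\|+\frac{L_fD_h}{2}\Big)^2
\le\eta_k\Big(\|e\|^2+\frac{L_f^2D_h^2}{4}\Big),
\]
whose mean is at most $\eta_kV(\tau)$. Take expectations and average over $k$. The terms $w_kR_k^2$ telescope, $w_0R_0^2\le\lambda D_h^2/2$, and convexity of $F$ gives \eqref{gap}.
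\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:3}}]
Take $\mu=0$ and $\lambda=\sqrt{2KV(\tau)}/D_h$ in \eqref{gap}. Then $B=D_h\Delta(\tau)\le\epsilon/2$, and the other two terms add up to $D_h\sqrt{2V(\tau)/K}\le\epsilon/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:4}}]
Take $\mu=\mu_f$ and $\lambda=0$ in \eqref{gap}. Then $B\le\Delta^2(\tau)/\mu_f\le\epsilon/2$. Because $1+\ln t\le t$ for all $t>0$,
\[
\sum_{k=1}^K\frac1k\le1+\ln K=\ln A+1+\ln\frac KA\le\frac{2K}{A}.
\]
The middle term of \eqref{gap} is therefore at most $4V(\tau)/(\mu_fA)=\epsilon/4$.
\end{proof}

\subsection{Proof of the Main Results in Section~\ref{sec:ncvx}}\label{pf:ncvx}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pot}}]
Write $(x,m)=(x^k,m^k)$ and $(x^+,m^+)=(x^{k+1},m^{k+1})$, and set
\[
v=\frac{x-x^+}{\eta},\qquad r=m-\nabla f(x^+),\qquad s=v-r.
\]
By \eqref{opt}, $s\in\partial F(x^+)$. We follow $\cP$ along $(x,m)\to(x^+,m)\to(x^+,m^+)$.

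\emph{Proximal step.} Convexity of $h$, inequality \eqref{smooth} centered at $x^+$, and $L_f\eta\le1/4$ give
\[
F(x)\ge F(x^+)+\eta s^Tv-\frac\eta8\|v\|^2.
\]
The vector $q=\nabla f(x^+)-\nabla f(x)$ has norm at most $L_f\eta\|v\|$, so
\[
\|m-\nabla f(x)\|^2=\|r+q\|^2\ge\|r\|^2-2L_f\eta\|r\|\|v\|.
\]
Combining these with $2s^Tv=\|s\|^2+\|v\|^2-\|r\|^2$ yields
\begin{equation}\label{half1}
\cP(x^+,m)-\cP(x,m)\le\frac\eta2\Big(\|r\|^2-\|s\|^2+\|r\|\|v\|-\frac34\|v\|^2\Big)\le\eta\|r\|^2-\frac\eta2\|s\|^2,
\end{equation}
where the last step uses $\|r\|\|v\|\le\|r\|^2+\|v\|^2/4$.

\emph{Momentum step.} Let $e=G_\tau(x^+;\xi_{k+1})-\nabla f(x^+)$ and $b=\E_{\xi_{k+1}}[e]$. Then $m^+-\nabla f(x^+)=(1-\theta)r+\theta e$, and neither $x^+$ nor $r$ depends on $\xi_{k+1}$. Separating mean from variance and using convexity of $\|\cdot\|^2$,
\begin{align*}
\E_{\xi_{k+1}}[\|m^+-\nabla f(x^+)\|^2]
&=\|(1-\theta)r+\theta b\|^2+\theta^2\,\E_{\xi_{k+1}}[\|e-b\|^2]\\
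&\le(1-\theta)\|r\|^2+\theta\Delta^2(\tau)+\theta^2\sigma^2(\tau).
\end{align*}
Subtract $\|r\|^2$ and divide by $4L_f=\theta/\eta$ to obtain
\begin{equation}\label{half2}
\E_{\xi_{k+1}}[\cP(x^+,m^+)]-\cP(x^+,m)\le-\eta\|r\|^2+\eta\Delta^2(\tau)+\eta\theta\sigma^2(\tau).
\end{equation}
In the sum of \eqref{half1} and \eqref{half2}, the terms $\eta\|r\|^2$ cancel. Since $\|s\|\ge\dist(0,\partial F(x^+))$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:5}}]
We have $\cP\ge F^*$ and $\E[\cP(x^0,m^0)]\le F^*+\Phi$. Taking expectations in Lemma~\ref{lem:pot} and summing over $k$ gives
\[
\E[\dist^2(0,\partial F(x^{\iota_K}))]\le\frac{2\Phi}{K\eta}+8L_f\eta\sigma^2(\tau)+2\Delta^2(\tau).
\]
Let $\rho=\max\{L_f\Phi/K,\ (L_f\Phi\sigma^2(\tau)/K)^{1/2}\}$. By the choice of $\eta$, the first term equals $8\rho$ and the second is at most $2\rho$. Condition \eqref{Kncvx} says that $\rho\le\epsilon^2/12$. The total is thus at most $(10/12+1/8)\epsilon^2<\epsilon^2$.
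\end{proof}

\end{document}
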